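# Exact Rates and Saturation for Multi-Output ReLU Networks with Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the learning rate of wide shallow ReLU networks with vector-valued output that are trained with weight decay. For $n$ inputs on the sphere $\mathbb S^d$ and $T$ smooth, jointly nondegenerate regression tasks, the best attainable average squared error has the exact order
$$
(nT)^{-\frac{d+3}{2d+3}}+n^{-\frac{2d+6}{3d+6}} .
$$
Joint training therefore beats separate training by a power of $T$, even when the tasks are drawn independently. The gain stops at $T\asymp n^{d/(3d+6)}$, where the network reaches the saturation rate of kernel ridge regression. The lower bound holds for all regularization parameters simultaneously. We also find the order of the error as a function of this parameter, and we show that a linear combination of two trained networks goes below the kernel saturation rate. The bounds have no logarithmic factors and allow correlated noise and infinite-dimensional outputs.

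## 1 Introduction

We consider regression with several outputs by a neural network whose hidden layer is shared among them. Given data $(x_i,y_i)_{i=1}^n$ with $y_i$ in a Hilbert space $\mathcal Y$, training with weight decay means minimizing
$$
\frac1{2n}\sum_{i=1}^n|y_i-F(x_i)|^2+\frac\lambda4\sum_{j=1}^m\big(|v_j|^2+|w_j|^2\big),
\qquad F(x)=\sum_{j=1}^m v_j\,(w_j\cdot x)_++Lx, \tag{1}
$$
over the weights $v_j\in\mathcal Y$, $w_j\in\mathbb R^{d+1}$ and a linear skip connection $L$. With one output, the penalty acts like an $\ell_1$ norm. Nakhleh, Shenouda and Nowak (2024) observed that with many outputs it resembles the quadratic penalty of a kernel method, whether or not the tasks are related. Their results concern the optimization problem on a fixed dataset. This leaves the statistical questions open: does the effect change the learning rate, and how many tasks does it take?

**Overview of our contributions.** We answer both questions for uniform inputs on the sphere and Gaussian noise. Put $p=d/(d+3)$. For $T$ tasks satisfying a source condition, we prove that the average squared error of every global minimizer of (1) has the order
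$$
\lambda^2+\frac1{n\lambda^{p}}+(nT)^{-\frac1{1+p}} . \tag{2}
$$
This holds on a window of values of $\lambda$, outside of which the error is at least of the single-task order $n^{-1/(1+p)}$. The constants do not depend on $T$.

**Two levels of saturation.** The first two terms of (2) form the learning curve of kernel ridge regression. The last term is caused by the sparsity of the penalty, and no choice of $\lambda$ removes it. Adding tasks does reduce it, because at each neuron only one direction of the output noise contributes to it. Once it is negligible, the rate saturates again at $n^{-2/(2+p)}$. Further smoothness of the target improves neither level.

**Rates beyond the kernel level.** We identify the leading term of the bias and cancel it by extrapolating between two values of $\lambda$. With enough tasks, the resulting network has squared error $O(n^{-\beta/(\beta+p)})$, where $\beta=\min\{4,3+6/d\}$.

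**Related Work.** For a single output on the Euclidean ball, Parhi and Nowak (2023) and Yang and Zhou (2024) obtain the minimax rate $n^{-(d+3)/(2d+3)}$ over balls of the variation space, up to logarithms. The case $d=1$ goes back to Mammen and van de Geer (1997). Shenouda et al. (2024) introduce vector-valued variation spaces and prove representer theorems for them.

The closest work is Nakhleh et al. (2024). They show that univariate multi-task interpolants are generically kernel interpolants. In higher dimensions, they approximate the objective of one task by a quadratic objective that depends on the trained neurons. The observation that the penalty is locally quadratic in the weights of a single task is theirs. Statistical gains from multi-task learning have usually been derived from shared sparsity (Lounici et al., 2011) or a shared representation (Maurer et al., 2016). We assume neither.

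Saturation of kernel ridge regression was proved by Li, Zhang and Lin (2023) for real outputs and by Meunier et al. (2024) for Hilbert space outputs. Both proofs use the closed form of the estimator, which has no counterpart for (1). Mao and Xu (2025) prove saturation of the approximation error of ReLU networks with fixed quasi-uniform inner weights.

**Structure of this paper.** Section 2 describes the model and the assumptions. Section 3 states the lower bound. Section 4 gives the matching upper bound, applies it to independent tasks, and treats extrapolation. The proofs are in the appendices.

## 2 Background and Preliminaries

Let $d\ge1$, let $\pi$ be the uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$, and let $\mathcal Y$ be a separable real Hilbert space with norm $|\cdot|$. We write $\|\cdot\|$ for the norm of $L_2(\pi;\mathcal Y)$. The empirical inner product is $\langle F,G\rangle_n=n^{-1}\sum_i\langle F(x_i),G(x_i)\rangle$, with norm $\|\cdot\|_n$. The Sobolev spaces on the sphere are denoted by $H^t$. A vector measure $\nu$ has variation measure $|\nu|$ and norm $\|\nu\|_{TV}=|\nu|(\mathbb S^d)$. We identify a function $\varphi$ with the measure $\varphi\,d\pi$, and *even* means invariant under $\theta\mapsto-\theta$. We set
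$$
s=\frac{d+3}2,\qquad p=\frac d{2s}=\frac d{d+3},\qquad k=2\lceil s/2\rceil .
$$

**Integral representation.** For an even measure $\nu$, define
$$
A\nu(x)=\int|\theta\cdot x|\,\nu(d\theta).
$$
The operator $A$ multiplies spherical harmonics of even degree $j$ by a number whose modulus is of order $(1+j)^{-s}$ (Bach, 2017, Appendix D). Applying this to each coordinate gives
$$
\|A\nu\|\asymp\|\nu\|_{H^{-s}}, \tag{3}
$$
with constants that depend only on $d$.

### 2.1 Vector-valued Regression with Weight Decay

We observe $y_i=F_*(x_i)+\varepsilon_i$. The variables $x_i\sim\pi$ and $\varepsilon_i\sim\mathcal N(0,\Sigma)$ are all independent, and $\operatorname{tr}\Sigma=1$.

The main case is that of $T$ scalar tasks with independent standard normal noise. We stack their labels and divide by $\sqrt T$. Then $\mathcal Y=\mathbb R^T$, $\Sigma=I/T$, and $\|F-F_*\|^2$ is the average squared error per task.

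Since $t_+=(|t|+t)/2$, a neuron in (1) equals a linear map plus $A\nu$, where $\nu$ is supported on two antipodal points and $\|\nu\|_{TV}=|v_j||w_j|/2$. Balancing $|v_j|$ and $|w_j|$ leads to the convex problem
$$
\min_{\mu\text{ even},\,L}\ \tfrac12\|y-A\mu-Lx\|_n^2+\lambda\|\mu\|_{TV}. \tag{4}
$$
Projecting onto the span of the $y_i$ does not increase this objective. In that span, the vectors $(A\mu(x_i))_{i\le n}$ with $\|\mu\|_{TV}\le1$ form the convex hull of a compact set of single neurons, in dimension at most $n^2$. By Carathéodory's theorem, (1) and (4) attain the same minimum when $m>n^2$; see also Shenouda et al. (2024).

We assume $m>n^2$ and write $\hat F_\lambda=A\hat\mu+\hat Lx$ for an arbitrary solution of (4). This covers every global minimizer of (1).

### 2.2 Direction Field and Source Condition

Fix $B\ge1$. We assume that $F_*=A\mu_*+L_*x$ with $\mu_*$ even and $\|\mu_*\|_{TV}\le B$. For the lower bound we need an even map $u:\mathbb S^d\to\mathcal Y$ with $\|u\|_{C^k}\le B$, and a set $U$ consisting of an open cap of radius $1/B$ and its antipode, such that
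$$
|u|=1,\qquad \mu_*=u\,|\mu_*|,\qquad |\mu_*|\ge\pi/B\qquad\text{on }U. \tag{LOC}
$$
Thus $u(\theta)$ is the output direction of the target's neuron at $\theta$. For the upper bound we assume in addition that
$$
|u|=1,\qquad \mu_*=u\,|\mu_*|\qquad\text{on all of }\mathbb S^d. \tag{SRC}
$$

If $F_*$ is smooth, then $\mu_*$ has a smooth density $\rho$. In that case (LOC) holds for some $B$ unless $F_*$ is linear. Condition (SRC) holds, with $u=\rho/|\rho|$, if $\rho$ has no zero. This is the generic situation when $T>d$. Condition (SRC) is a source condition in the sense of Burger and Osher (2004).

### 2.3 Noise Assumption

We measure the noise along $u$ by a number $\sigma\in[0,1]$ such that
$$
\|\Sigma^{1/2}u\|_{C^k}\le B\sigma,\qquad |\Sigma^{1/2}u|\ge\sigma/B\ \text{ on }U. \tag{DIR}
$$
For $\Sigma=I/T$ this holds automatically with $\sigma^2=1/T$. For correlated noise, $\sigma^{-2}$ plays the role of the number of tasks. Our rates are expressed through
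$$
r_\parallel=\Big(\frac{\sigma^2}n\Big)^{\frac1{2+2p}},\qquad \bar r=n^{-\frac1{2+2p}},\qquad
Q(\lambda)=\max\big\{\lambda,\ (n\lambda^p)^{-1/2},\ r_\parallel\big\}.
$$
The minimum of $Q$ is $r_*=\max\{r_\parallel,n^{-1/(2+p)}\}$. Moreover, $Q(\lambda)\le\bar r$ if and only if $\bar r^2\le\lambda\le\bar r$.

In all theorems, $\tau\in(0,1)$ is arbitrary and the positive constants $c,C,n_0$ depend only on $(d,B,\tau)$. In particular, $\mathcal Y$, $\Sigma$ and $F_*$ may vary with $n$.

## 3 Saturation Effect of Multi-Output Weight Decay

**Theorem 1 (Saturation).** *Assume (LOC) and (DIR). Let $n\ge n_0$ and fix $r\in[r_*,\bar r]$. With probability at least $1-\tau$,*
$$
\|\hat F_\lambda-F_*\|\ge c\,r\qquad\text{for all }\lambda>0\text{ with }Q(\lambda)\ge r .
$$
*In particular, with probability at least $1-\tau$,*
$$
\inf_{\lambda>0}\|\hat F_\lambda-F_*\|^2\ \ge\ c\Big[\Big(\frac{\sigma^2}n\Big)^{\frac{d+3}{2d+3}}+n^{-\frac{2d+6}{3d+6}}\Big].
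$$

The proof is in Appendix B. Since the infimum is inside the probability statement, the bound covers cross-validation, oracle tuning, and penalties so small that the network nearly interpolates.

The two terms reflect the shape of the penalty near the target. If $a$ is a small scalar and $z$ is a small vector orthogonal to $u$, then
$$
|\rho+au+z|\approx|\rho|+a+\frac{|z|^2}{2|\rho|}.
$$
Orthogonally to $u$, the penalty is a ridge penalty. Along $u$ it is linear, and only its kink at zero prevents the network from fitting the noise. This resembles least squares under a convexity constraint (Groeneboom et al., 2001), at noise level $\sigma$.

The expansion cannot be applied to a trained network, whose measure is atomic and hence far from $\rho$ in total variation. We work instead with the correlation $W(\theta)$ between the residuals and the neuron at $\theta$. A small error forces $W$ to be close to the smooth field $\lambda u$. It also prevents the network from cancelling the fine oscillations that the noise contributes to $W$. These two facts are incompatible below the stated rate.

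## 4 Exact Learning Curve and Rates beyond Saturation

**Learning rates:** The next result, proved in Appendix C, shows that Theorem 1 is sharp.

**Theorem 2 (Upper learning rates).** *Assume (LOC), (SRC) and (DIR). Let $n\ge n_0$ and fix $\lambda\in[\bar r^2,\bar r]$. With probability at least $1-\tau$, we have $\|\hat F_\lambda-F_*\|\le C\,Q(\lambda)$.*

We combine this with Theorem 1 for $r=Q(\lambda)$, $r=\bar r$ and $r=r_*$.

**Corollary 1 (Exact rates).** *Under the assumptions of Theorem 2, each of the following holds with probability at least $1-\tau$, with constants depending only on $(d,B,\tau)$.*

1. *For a fixed $\lambda\in[\bar r^2,\bar r]$,*
$$
\|\hat F_\lambda-F_*\|^2\asymp\lambda^2+\frac1{n\lambda^p}+\Big(\frac{\sigma^2}n\Big)^{\frac1{1+p}} .
$$
2. *For all $\lambda\notin[\bar r^2,\bar r]$, we have $\|\hat F_\lambda-F_*\|^2\gtrsim n^{-(d+3)/(2d+3)}$.*
3. *The best error satisfies*
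$$
\inf_{\lambda>0}\|\hat F_\lambda-F_*\|^2\asymp\Big(\frac{\sigma^2}n\Big)^{\frac{d+3}{2d+3}}+n^{-\frac{2d+6}{3d+6}},
$$
*and $\lambda=n^{-1/(2+p)}$ attains this order whatever the value of $\sigma$.*

For $\sigma^2=1/T$, the two terms are equal at $T=n^{d/(3d+6)}$. This order of tasks is necessary and sufficient for the network to reach the kernel rate. For $d=1$, the rate improves from $n^{-4/5}$ to $n^{-8/9}$ as $T$ grows to $n^{1/9}$. For bounded $T$, the exponent of $n$ does not change.

**Example 1 (Independent tasks).** Let task $t$ have regression function $A\rho_t$. Suppose the $\rho_t$ are i.i.d. random even functions with
$$
\mathbb E\|\rho_1\|_{C^k}^2<\infty,\qquad \min_\theta\mathbb E\rho_1(\theta)^2>0.
$$
They may have mean zero. The joint density is $\rho=T^{-1/2}(\rho_1,\dots,\rho_T)$. By the strong law of large numbers in $C(\mathbb S^d)$, $|\rho|^2$ converges uniformly to $\mathbb E\rho_1^2$. The scalar strong law bounds $\|\rho\|_{C^k}$. Hence, almost surely, all our assumptions hold for large $T$ with one deterministic $B$. For such $T$ up to $n^{d/(3d+6)}$, joint training has average squared error of order $(nT)^{-(d+3)/(2d+3)}$.

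On the other hand, a positive fraction of the individual tasks satisfy (LOC) with a common constant. We apply Theorem 1 to each of them, with $\mathcal Y=\mathbb R$. Separately trained and optimally tuned networks then have expected average squared error at least of order $n^{-(d+3)/(2d+3)}$. Sharing the hidden layer thus gains a factor of order at least $T^{(d+3)/(2d+3)}$, although the tasks are independent.

**Extrapolation:** The kernel $\int|\theta\cdot x||\theta\cdot x'|\,d\pi(\theta)+x\cdot x'$ has eigenvalues of order $i^{-1/p}$. For such kernels, Meunier et al. (2024) show that vector-valued ridge regression saturates at $n^{-2/(2+p)}$, whereas kernel gradient descent attains $n^{-\beta/(\beta+p)}$ for targets of any source exponent $\beta\ge1$. So the second term in Corollary 1(3) is not an information-theoretic limit for smooth targets. Richardson extrapolation allows networks trained with weight decay to pass it as well.

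**Theorem 3 (Extrapolated networks).** *Assume (LOC), (SRC) and (DIR). Suppose that $\mu_*$ has a density $\rho$ with $|\rho|\ge1/B$ and $\|\rho\|_{C^k}\le B$, and that $u=A^2b$ for an even $b$ with $\|b\|_{C^k}\le B$. Let $\beta=\min\{4,3+6/d\}$ and $\lambda_n=n^{-1/(\beta+p)}$. For $n\ge n_0$, with probability at least $1-\tau$,*
$$
\big\|2\hat F_{\lambda_n}-\hat F_{2\lambda_n}-F_*\big\|^2\le C\Big[\Big(\frac{\sigma^2}n\Big)^{\frac1{1+p}}+n^{-\frac\beta{\beta+p}}\Big].
$$

The additional conditions hold for some $B$ whenever $\rho$ is smooth and has no zero. We do not claim that this last rate is sharp.

# Appendices

Appendix A collects the identities shared by all proofs. Appendix B proves Theorem 1, and Appendix C proves Theorems 2 and 3. Appendix D contains two empirical process bounds, Lemmas 3 and 4, whose proofs use only (3) and Section A.1.

The constants $c,C$ and those implied by $\lesssim$ depend only on $(d,B,\tau)$. The proofs use a parameter $\kappa\in(0,1]$. Constants do not depend on $\kappa$ until it is fixed, but the threshold for "large $n$" may. Each proof intersects a bounded number of events of probability at least $1-\tau$ or $1-o(1)$, so rescaling $\tau$ gives the stated confidence. We write
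$$
\ell=\log^3n,\qquad\eta=\ell/\sqrt n,\qquad \alpha(h)=n^{-1/2}h^{-d/2},\qquad\omega(h)=n^{-1/2}h^{3/2}=h^s\alpha(h).
$$

## A Additional Background

### A.1 Sobolev spaces and Gaussian vectors

Let $g\in H^s$ be even. By (3), duality and the description of the eigenvalues of $A$,
$$
\Big|\int\langle g,d\nu\rangle\Big|\lesssim\|g\|_{H^s}\|A\nu\|,\qquad \|A^{-1}g\|_{TV}\le\|A^{-1}g\|\lesssim\|g\|_{H^s}. \tag{5}
$$
Let $\Gamma$ be an even $C^k$ field of operators between two Hilbert spaces. By the Leibniz rule, multiplication by $\Gamma^*$ is bounded on $L_2$ and on $H^k$. By interpolation it is bounded on $H^s$. Duality and (3) give
$$
\|A(\Gamma\nu)\|\lesssim\|\Gamma\|_{C^k}\|A\nu\|. \tag{6}
$$

We use the de la Vallée Poussin operators $V_j$, $j\ge0$ (Dai and Xu, 2013, Chapters 2 and 4). They have zonal kernels with uniformly bounded $L_1$ norm. They multiply harmonics of degree at most $2^j$ by $1$, those of degree above $2^{j+1}$ by $0$, and the others by numbers in $[0,1]$. Jackson's theorem gives $\|g-V_jg\|_\infty\lesssim2^{-j}\operatorname{Lip}(g)$. This extends to Hilbert-valued $g$ by testing against unit vectors.

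A nonzero centered Gaussian vector $\zeta$ in a Hilbert space satisfies
$$
\mathbb P\big(|\zeta|^2\le t^2\,\mathbb E|\zeta|^2\big)\le2t\qquad(t>0). \tag{7}
$$
Indeed, normalize $\mathbb E|\zeta|^2=1$. Diagonalizing the covariance gives $\mathbb Ee^{-a|\zeta|^2}\le(1+2a)^{-1/2}$. Now apply Markov's inequality with $a=1/(2t^2)$.

### A.2 Optimality conditions

For a solution of (4), write $\hat\mu=\hat u|\hat\mu|$ with $|\hat u|=1$, and set
$$
G=\hat F_\lambda-F_*,\qquad\delta=\|G\|,\qquad\xi=\hat\mu-\mu_*,\qquad R=\|\hat\mu\|_{TV}.
$$
Even and linear functions are orthogonal, so $\|A\xi\|\le\delta$. Define
$$
Z(\theta)=\frac1n\sum_i\varepsilon_i|\theta\cdot x_i|,\qquad W(\theta)=\frac1n\sum_i\big(\varepsilon_i-G(x_i)\big)|\theta\cdot x_i| .
$$
The residual $\varepsilon-G$ is empirically orthogonal to all linear maps. The definition of $W$ and the subgradient condition give
$$
\int\langle W,d\nu\rangle=\langle\varepsilon-G,A\nu\rangle_n,\qquad|W|\le\lambda,\qquad W=\lambda\hat u\quad|\hat\mu|\text{-a.e.} \tag{8}
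$$
Taking $\nu=\xi$ yields
$$
\|G\|_n^2+\lambda R\le\lambda B+\langle\varepsilon,G\rangle_n. \tag{9}
$$

Let $U'$ be obtained from $U$ by halving the radius. In Appendix B, $\chi$ is a fixed smooth even function with values in $[0,1]$, supported in $U$ and equal to $1$ on $U'$. In Appendix C, where (SRC) holds, $\chi\equiv1$. In both cases the localized Bregman distances
$$
D=\int\chi\,(1-\langle u,\hat u\rangle)\,d|\hat\mu|,\qquad S=\int\chi\,(\lambda-\langle W,u\rangle)\,d|\mu_*|
$$
have nonnegative integrands. By (8),
$$
\lambda D+S=\int\chi\langle W-\lambda u,d\xi\rangle=\langle\varepsilon-G,A(\chi\xi)\rangle_n-\lambda\int\chi\langle u,d\xi\rangle . \tag{10}
$$
By (5), the last integral has modulus at most $C\delta$.

### A.3 Splitting the noise

Fix $r$ with $\max\{r_\parallel,n^{-2/(4+p)}\}\le r\le\bar r$. This range contains $[r_*,\bar r]$. Put
$$
h_\perp=(nr^2)^{-1/d},\qquad h_\parallel=r^{1/s},\qquad\lambda_0=\omega(h_\perp)=r\,h_\perp^s .
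$$
Both scales lie between $n^{-1/4}$ and a fixed negative power of $n$. Also $\eta\ell^{a}=o(r)$ for each fixed $a$. Direct computation gives
$$
\alpha(h_\perp)=r,\qquad h_\perp^s\ge r,\qquad\lambda_0\ge r^2,\qquad\frac{\lambda_0^2}{\lambda r^2}=\big(n\lambda^pr^2\big)^{-1/p}, \tag{11}
$$
$$
\sigma\alpha(h_\parallel)=(r_\parallel/r)^{1+p}\,r,\qquad\sigma\omega(h_\parallel)=(r_\parallel/r)^{1+p}\,r^2. \tag{12}
$$

Decompose $\chi\xi=u\xi_\parallel+\xi_\perp$, where
$$
\xi_\parallel=\chi\langle u,\xi\rangle,\qquad\xi_\perp=\chi(I-u\otimes u)\xi=\chi(I-u\otimes u)\hat\mu .
$$
By (6), $\|A\xi_\parallel\|+\|A\xi_\perp\|\lesssim\delta$. Clearly $\|\xi_\parallel\|_{TV}\le R+B$, and the Cauchy–Schwarz inequality gives
$$
\|\xi_\perp\|_{TV}=\int\chi\sqrt{1-\langle u,\hat u\rangle^2}\,d|\hat\mu|\le\sqrt{2RD}.
$$
Apply Lemma 4 with $\Gamma=I$ at scale $\kappa h_\perp$, and with $\Gamma=u$ at scale $\kappa h_\parallel$. Both scales exceed $1/n$ for large $n$. By Markov's inequality, with probability at least $1-\tau$, all solutions for all $\lambda$ satisfy
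$$
\langle\varepsilon,G\rangle_n\lesssim\kappa^{-d/2}r\delta+\kappa^{3/2}\lambda_0(R+B), \tag{13}
$$
$$
\langle\varepsilon,A(\chi\xi)\rangle_n\lesssim\kappa^{-d/2}r\delta+\kappa^{3/2}\big(r^2(R+B)+\lambda_0\sqrt{RD}\big). \tag{14}
$$
When $\chi\equiv1$, the right side of (14) also bounds $\langle\varepsilon,G\rangle_n$, since Lemma 4 covers the linear part of $G$.

## B Saturation Effect with Weight Decay

**Proof of Theorem 1.** We work on the intersection of the following events:

- the events of Section A.3, Lemma 2 and Lemma 3;
- the events of Lemma 1 for $(\Gamma,h)=(I,h_\perp)$ and, if $\sigma>0$, for $(u,h_\parallel)$;
- the event that, for all $h\in[1/n,1]$ and all $F=A\nu+Lx$,
$$
|\langle\varepsilon,F\rangle_n|\le\ell\big(\alpha(h)\|F\|+\omega(h)\|\nu\|_{TV}\big). \tag{15}
$$

The last event has probability $1-o(1)$, by Lemma 4, Markov's inequality and a union bound over $O(\log n)$ dyadic scales. Taking $h=1$ and a single neuron in (15) gives $\sup|Z|\le2\eta$. None of these events depends on $\lambda$.

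Suppose that a solution for some $\lambda>0$ has $\delta\le\kappa^sr$. We show that $Q(\lambda)<r$ if $\kappa$ is a sufficiently small constant and $n$ is large. This proves the theorem.

**Bounding the norm.** We claim that $R\le2B$. Assume otherwise. Then $\|\xi\|_{TV}\le2R$, and (9) gives
$$
\|G\|_n^2+\lambda R/2\le\langle\varepsilon,G\rangle_n . \tag{16}
$$
Define $\hat h$ by $\lambda=8\ell\omega(\hat h)$. By (15) and (16),
$$
\|G\|_n^2+\lambda R/4\le\ell\,\alpha(h)\,r\qquad\text{for }1/n\le h\le\min\{\hat h,1\}. \tag{17}
$$

We first show that $\hat h\ge\ell^{-10}h_\perp$. We may assume $\hat h<h_\perp$. Let $h=\max\{\hat h,h_{\min}\}$, with $h_{\min}$ as in Lemma 2, and let $h'=\ell^2h$. Then $h'\le1$ for large $n$, and $\lambda (h')^{-s}\le8\ell^{-2}\alpha(h')$. Lemma 2(a) at scale $h'$ gives
$$
\|G\|_n\ge\alpha(h')/\ell=\ell^{-d-1}\alpha(h).
$$
If $\hat h<h_{\min}$, then $\alpha(h)=1/\log n$, and (16) contradicts Lemma 2(b). Hence $h=\hat h$. Now (17) gives $\alpha(\hat h)\le\ell^{2d+3}\alpha(h_\perp)$, which implies $\hat h\ge\ell^{-10}h_\perp$.

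Next, apply (17) with $h=\ell^{-10}h_\perp$. Using $\lambda\ge8\ell\omega(h)$ and (11), we obtain $R\le h^{-s}r\le\ell^{10s}$. Thus $\eta R=o(r)$, and Lemma 3 yields $\|G\|_n\lesssim\kappa^sr$.

Let $\varphi$ be the function given by Lemma 1 for $(I,h_\perp)$. By (8),
$$
\lambda\ge\int\langle W,\varphi\rangle\,d\pi\ge c\lambda_0-C\|G\|_nh_\perp^s\ge(c-C\kappa^s)\lambda_0 .
$$
So $\lambda\gtrsim\lambda_0$ for small $\kappa$. Then (13), (16) and $r^2\le\lambda_0$ give
$$
\lambda_0R\lesssim\kappa^{3/2}(r^2+\lambda_0R)\lesssim\kappa^{3/2}\lambda_0R .
$$
This is impossible for small $\kappa$, so $R\le2B$.

**Bounding the bias.** Since $R\le2B$, Lemma 3 and (6) give
$$
\|G\|_n+\|A(\chi\xi)\|_n\lesssim\kappa^sr.
$$
Moreover $\hat\mu\ne0$, because otherwise (5) would give $\delta\gtrsim\int\chi\langle u,d\mu_*\rangle\gtrsim1$. By (8), $|W|$ takes the value $\lambda$ somewhere. Hence
$$
\lambda\le\sup|Z|+\|G\|_n\lesssim\kappa^sr . \tag{18}
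$$
In particular, $\lambda<r$.

**Bounding the orthogonal variance.** Inserting these estimates and (14) into (10) gives $\lambda D+S\lesssim\kappa^{3/2}(r^2+\lambda_0\sqrt D)$. Maximizing over $D\ge0$, we find
$$
S\lesssim\kappa^{3/2}r^2+\kappa^3\lambda_0^2/\lambda . \tag{19}
$$
On $U$ we have $|W-\lambda u|^2\le2\lambda(\lambda-\langle W,u\rangle)$, since $|W|\le\lambda$. Take again the function $\varphi$ of Lemma 1 for $(I,h_\perp)$. By (LOC), (5), (8) and (18),
$$
\sqrt{2B\lambda S}\ \ge\int\langle W-\lambda u,\varphi\rangle\,d\pi\ \ge\ c\lambda_0-C(\|G\|_n+\lambda)h_\perp^s\ \ge\ (c-C\kappa^s)\lambda_0 .
$$
Thus $\lambda_0^2/\lambda\lesssim S$. For small $\kappa$, the last term of (19) can therefore be absorbed, and
$$
S+\lambda_0^2/\lambda\lesssim\kappa^{3/2}r^2. \tag{20}
$$
By the last identity in (11), this gives $(n\lambda^p)^{-1/2}<r$.

**Bounding the parallel variance.** It remains to exclude $r=r_\parallel$. In that case $\sigma>0$, and $\sigma\omega(h_\parallel)=r^2$ by (12). Let $\varphi$ now be the scalar function of Lemma 1 for $(u,h_\parallel)$. Since $|\varphi|\le1$,
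$$
BS\ge\int\varphi\,(\langle W,u\rangle-\lambda)\,d\pi=\int\langle W-\lambda u,u\varphi\rangle\,d\pi\ge cr^2-C(\|G\|_n+\lambda)\,r .
$$
The right side is at least $(c-C\kappa^s)r^2$, which contradicts (20) for small $\kappa$. All three terms in $Q(\lambda)$ are therefore smaller than $r$. $\square$

In the next two lemmas, a *bump of radius $h$ at $\pm\theta_0$* is the function $\theta\mapsto\psi(\operatorname{dist}(\theta,\{\pm\theta_0\})/h)$. Here $\psi$ is a fixed smooth function that equals $1$ near $0$ and is supported in $[0,1)$. We regard $u(\theta)$ as an operator from $\mathbb R$ to $\mathcal Y$.

**Lemma 1 (Oscillation of the noise).** *Assume (LOC) and (DIR). Let $(\Gamma,\gamma)$ be $(I,1)$, or $(u,\sigma)$ with $\sigma>0$. Let $\eta^{1/s}\le h\le h_0$, where $h_0$ is a small constant. With probability at least $1-\tau-o(1)$, there is an even function $\varphi$, supported in $U'$ and with values in the domain of $\Gamma$, such that*
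$$
|\varphi|\le1,\qquad\|A(\Gamma\varphi)\|+\|A(\Gamma\varphi)\|_n\lesssim h^s,\qquad\langle\varepsilon,A(\Gamma\varphi)\rangle_n\gtrsim\gamma\,\omega(h).
$$

*Proof.* Choose $N\asymp h^{-d}$ bumps $\psi_a$ of radius $h$ with disjoint supports in $U'$. Let $\Delta$ be the Laplace–Beltrami operator. Set $\varphi_a=ch^k(-\Delta)^{k/2}\psi_a$, with $c$ chosen so that $|\varphi_a|\le1$. Since $k$ is even, the supports do not grow.

If $|z_a|\le1$, the function $\varphi=\sum_az_a\varphi_a$ satisfies $\|\varphi\|\le1$ and $\|\varphi\|_{H^{-k}}\lesssim h^k$. Hence $\|\varphi\|_{H^{-s}}\lesssim h^s$. The two norm bounds follow from (3), (6), Lemma 3 and $\eta\le h^s$.

Jensen's inequality in the eigenbasis of $\Delta$ gives
$$
\int\varphi_a\psi_a\,d\pi\ge ch^k\|\psi_a\|^2\big(\|\nabla\psi_a\|/\|\psi_a\|\big)^k\gtrsim h^d .
$$
Since $\|\psi_a\|_{H^s}\lesssim h^{d/2-s}$, inequality (5) yields $\|A\varphi_a\|\gtrsim h^{d+3/2}$.

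Regard $\Sigma^{1/2}\Gamma$ as a map into the Hilbert–Schmidt operators. Then $\|A(\varphi_a\Sigma^{1/2}\Gamma)\|\gtrsim\gamma\|A\varphi_a\|$. For $\Gamma=I$ this is an equality. For $\Gamma=u$, apply (6) to the field $\chi\langle\Sigma^{1/2}u,\cdot\rangle/|\Sigma^{1/2}u|^2$, whose $C^k$ norm is at most $C/\sigma$ by (DIR). On the event of Lemma 3, and for small $h_0$, it follows that
$$
\|A(\varphi_a\Sigma^{1/2}\Gamma)\|_n\ge c\gamma h^{d+3/2}-C\gamma\eta h^d\gtrsim\gamma h^{d+3/2}.
$$

Given the inputs, $\zeta_a=\int\varphi_a\Gamma^*Z\,d\pi$ is a centered Gaussian vector with second moment $n^{-1}\|A(\varphi_a\Sigma^{1/2}\Gamma)\|_n^2$. Apply (7) with $t=\tau/4$, and then Markov's inequality to the number of indices for which $|\zeta_a|$ is small. With conditional probability at least $1-\tau$, at least half of the indices satisfy $|\zeta_a|\gtrsim\gamma h^d\omega(h)$. Taking $z_a=\zeta_a/|\zeta_a|$ gives
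$$
\langle\varepsilon,A(\Gamma\varphi)\rangle_n=\sum_a|\zeta_a|\gtrsim\gamma\omega(h).\qquad\square
$$

**Lemma 2 (Small penalties).** *Let $h_{\min}=(\log^2n/n)^{1/d}$. There is $e_d>0$ such that, with probability $1-o(1)$, all solutions for all $\lambda>0$ satisfy:*

*(a) $\|G\|_n\ge c\,\alpha(h)/\log^2n-C\lambda h^{-s}$ for all $h\in[h_{\min},1]$;*

*(b) if $\delta\le\bar r$, then $\langle\varepsilon,G\rangle_n\le n^{-e_d}$.*

*Proof.* (a) The even polynomials of degree at most $1/h_{\min}$ form a space of dimension $O(n/\log^2n)$. By the addition formula, the squares of an orthonormal basis sum to this dimension at every point. The matrix Chernoff inequality (Tropp, 2012) shows that, with probability $1-o(1)$, $\|P\|\le2\|P\|_n$ on this space. This extends coordinatewise to $\mathcal Y$-valued polynomials.

For $2^j\le1/h_{\min}$, let $P$ be the empirical projection of $\varepsilon$ onto the even polynomials of degree at most $2^j$. Given the inputs, $P$ is Gaussian with $\mathbb E\|P\|_n^2\asymp2^{jd}/n$. By (7) and a union bound, $\|P\|_n\gtrsim\alpha(2^{-j})/\log^2n$ for all these $j$, with probability $1-o(1)$. By (8) and (5),
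$$
\|P\|_n^2-\langle G,P\rangle_n=\langle\varepsilon-G,P\rangle_n\le\lambda\|A^{-1}P\|_{TV}\lesssim\lambda2^{js}\|P\|_n .
$$
Divide by $\|P\|_n$ and choose $j$ with $2^j\le1/h<2^{j+1}$.

(b) Let $q_i$ be the distance from $x_i$ to $\{\pm x_j:j\ne i\}$. Let $\psi_i$ be the bump of radius $q_i/2$ at $\pm x_i$. These bumps have disjoint supports, and $E=\sum_i\varepsilon_i\psi_i$ interpolates the noise. Comparing with $F_*+E$ in (4) gives
$$
R\le B+\|A^{-1}E\|_{TV}\qquad\text{for every }\lambda>0.
$$
Since $\mathbb P(q_i\le t)\lesssim nt^d$, we have $\mathbb Eq_i^{-a}=O(n^{a/d})$ for each fixed $a\in(0,d)$.

Suppose $d\ge2$. For any coefficients $z_i$, the bound $\|\sum_iz_i\psi_i\|_{H^t}^2\lesssim\sum_i|z_i|^2q_i^{d-2t}$ holds for $t=0$ and $t=k$, because the supports are disjoint. It holds for $t=s$ by interpolation between weighted $\ell_2$ spaces. Thus, by (5),
$$
\|A^{-1}E\|_{TV}^2\lesssim\sum_i|\varepsilon_i|^2q_i^{-3}.
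$$
For $0<a\le1$ with $3a<d$, subadditivity shows that the $a$-th moment of this sum is $O(n^{1+3a/d})$.

Suppose $d=1$. In the angular coordinate, $A^{-1}E$ is a constant multiple of a rotation of $E''+E$. Hence $\|A^{-1}E\|_{TV}\lesssim\sum_i|\varepsilon_i|/q_i$. For $0<a<1$, the $a$-th moment of this sum is $O(n^{1+a})$.

By Markov's inequality, for each fixed $e>0$ we have $R\le n^{a_d+e}$ with probability $1-o(1)$, where
$$
a_1=2,\qquad a_2=\tfrac32,\qquad a_d=\tfrac12+\tfrac3{2d}\quad(d\ge3).
$$
Apply Lemma 4 with $\Gamma=I$, taking $h=n^{-6/5}$ if $d=1$ and $h=n^{-7/(5d)}$ otherwise. Note that $\bar r=n^{-2/5}$ for $d=1$, and $\bar r\le n^{-1/4}$ for all $d$. With probability $1-o(1)$ and up to a factor $Cn^{2e}$, we obtain the following bounds on $\langle\varepsilon,G\rangle_n$:
$$
n^{-1/5}\ \ (d=1),\qquad n^{-1/20}\ \ (d=2),\qquad n^{-1/20}+n^{-3/(5d)}\ \ (d\ge3).
$$
It remains to choose $e$ small. $\square$

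## C Upper Learning Rates

Throughout this appendix $\chi\equiv1$. We work on the events of Section A.3 and Lemma 3.

**Proof of Theorem 2.** Let $r=Q(\lambda)$, which lies in $[r_*,\bar r]$. The choice of $\lambda$ and (11) give
$$
r^2\le\lambda,\qquad\lambda_0^2\le\lambda r^2,\qquad\text{and hence}\quad\lambda_0\le\lambda. \tag{21}
$$

*Bounding the norm.* Fix $\kappa$ so small that the last term of (13), including its constant, is at most $\lambda(R+B)/4$. Lemma 3 gives $\delta\lesssim\|G\|_n+\eta(R+B)$, and $\eta r=o(\lambda)$. For large $n$, inequality (9) therefore becomes
$$
\|G\|_n^2+\lambda R\le\lambda B+Cr\|G\|_n+\tfrac12\lambda(R+B).
$$
It follows that $R\lesssim1+r^2/\lambda\lesssim1$. This step uses no property of $\lambda$ other than (21).

*Bounding the error.* The residual is orthogonal to linear maps, so (10) reads
$$
\|G\|_n^2+\lambda D+S=\langle\varepsilon,G\rangle_n-\lambda\int\langle u,d\xi\rangle .
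$$
Using (14), $S\ge0$ and $\lambda\le r$, we obtain
$$
\|G\|_n^2+\lambda D\le C\big(r\delta+r^2+\lambda_0\sqrt D\big). \tag{22}
$$
By (21), $C\lambda_0\sqrt D\le\lambda D+C^2r^2$. Hence $\|G\|_n^2\lesssim r\delta+r^2$. Since $\delta\lesssim\|G\|_n+r$, we conclude that $\delta\lesssim r$. $\square$

**Proof of Theorem 3.** Let $\lambda\in\{\lambda_n,2\lambda_n\}$ and $r=\max\{r_\parallel,\lambda_n^{\beta/2}\}$. This $r$ lies in the range of Section A.3. We have $(n\lambda^p)^{-1/2}\le r$ and $r^2\le\bar r^2\le\lambda$. So (21) holds, and $R\lesssim1$ as above. The inequalities $\beta\le4$ and $\beta\le3+6/d=1+2/p$ give, respectively,
$$
\lambda^2\lesssim r,\qquad(\sigma+\lambda)\,n^{-1/2}\lesssim r^{1+p}. \tag{23}
$$

Put $g=Ab$, so that $|g|\le B$ and $Ag=u$. Define
$$
\rho_\lambda=\rho-\lambda b,\qquad u_\lambda=\rho_\lambda/|\rho_\lambda|,\qquad F_\lambda=A\rho_\lambda+L_*x=F_*-\lambda g .
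$$
For large $n$ we have $|\rho_\lambda|\ge1/(2B)$. The derivatives of $z\mapsto z/|z|$ have dimension-free bounds away from zero. Hence
$$
\|u_\lambda-u\|_{C^k}\lesssim\lambda,\qquad\|\Sigma^{1/2}u_\lambda\|_{C^k}\lesssim\sigma+\lambda.
$$

Redefine $G,\delta,\xi,D,S$ with $(F_\lambda,\rho_\lambda,u_\lambda)$ in place of $(F_*,\mu_*,u)$, leaving $W$ unchanged. The residual is now $\varepsilon+\lambda g-G$. Since $g$ is even and $Ag=u$, we have $\int\langle u,d\xi\rangle=\int\langle g,G\rangle\,d\pi$. The computation leading to (10) gives
$$
\|G\|_n^2+\lambda D+S=\langle\varepsilon,G\rangle_n+\lambda\Big(\langle g,G\rangle_n-\int\langle g,G\rangle\,d\pi\Big)+\lambda\int\langle u-u_\lambda,d\xi\rangle .
$$
We bound the three terms on the right, on further events of probability at least $1-\tau$.

- By (23), $(\sigma+\lambda)\alpha(h_\parallel)\lesssim r$ and $(\sigma+\lambda)\omega(h_\parallel)\lesssim r^2$. The derivation of (14) therefore applies to $u_\lambda$. It bounds the first term by $C(r\delta+r^2+\lambda_0\sqrt D)$.
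- By the last part of Lemma 4 at scale $h_\parallel$, the second term is at most $C(r\delta+r^2)$.
- By (5) and (23), the third term is at most $C\lambda^2\delta\lesssim r\delta$.

Thus (22) holds, and $\|\hat F_\lambda-F_\lambda\|\lesssim r$ for both values of $\lambda$. The identity $2F_{\lambda_n}-F_{2\lambda_n}=F_*$ completes the proof. $\square$

## D Auxiliary Results

The first lemma combines Maurey's empirical method with chaining, following Rudelson and Vershynin (2008).

**Lemma 3 (Empirical and population norms).** *With probability $1-o(1)$ over the inputs, every function $F=A\nu+Lx$ with values in any separable Hilbert space satisfies*
$$
\|F\|_n\lesssim\|F\|+\eta\|\nu\|_{TV},\qquad\|F\|\lesssim\|F\|_n+\eta\|\nu\|_{TV}.
$$

*Proof.* Let $\mathcal V$ be the set of scalar functions $f=A\nu+l\cdot x$ with $\|\nu\|_{TV}+|l|\le1$ and $\|f\|\le\eta$. Put
$$
\Lambda=\sup_{f\in\mathcal V}\big|\|f\|_n^2-\|f\|^2\big|.
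$$
Each $f\in\mathcal V$ is the mean of a random function of the form $\pm|\theta\cdot x|$ or $\theta\cdot x$. By Hoeffding's inequality, some average of $O(t^{-2}\log n)$ such functions is within $t/4$ of $f$ at all inputs. Move their parameters to a $t/4$-net of the sphere. This shows that, for $1/n\le t\le2$, the metric entropy of $\mathcal V$ at radius $t$ in the distance $\max_i|f(x_i)-f'(x_i)|$ is $O(t^{-2}\log^2n)$.

Given the inputs, consider the process $n^{-1}\sum_ie_if(x_i)^2$ with independent random signs $e_i$. Its increments are sub-Gaussian in this distance multiplied by $2n^{-1/2}(\eta^2+\Lambda)^{1/2}$. Symmetrization and Dudley's bound, truncated at $1/n$, give
$$
\mathbb E\Lambda\lesssim\frac1n+\frac{\log^2n}{\sqrt n}\,(\eta^2+\mathbb E\Lambda)^{1/2}.
$$
Hence $\mathbb E\Lambda\lesssim\eta^2/\log n$, and $\Lambda\le\eta^2/2$ with probability $1-o(1)$.

On this event, rescaling shows that every scalar $f=A\nu+l\cdot x$ satisfies
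$$
\big|\|f\|_n^2-\|f\|^2\big|\le\tfrac12\max\big\{\|f\|^2,\ \eta^2(\|\nu\|_{TV}+|l|)^2\big\}.
$$
Since $|l|\le\sqrt{d+1}\,\|f\|$, the term $\eta|l|$ can be absorbed. This proves the scalar case. For vector-valued $F$, sum the squared bounds over the coordinates $\nu_t$ in an orthonormal basis. Minkowski's integral inequality gives $\sum_t\|\nu_t\|_{TV}^2\le\|\nu\|_{TV}^2$, and the claim follows. $\square$

The second lemma is a version, for vector outputs on the sphere and without the logarithm, of the local complexity bound of Yang and Zhou (2024).

**Lemma 4 (Noise correlation).** *Let $\Gamma$ be an even $C^k$ field of operators from a separable Hilbert space into $\mathcal Y$. Suppose that $\Sigma^{1/2}\Gamma$ has $C^k$ norm at most $C\gamma$ as a map into the Hilbert–Schmidt operators. For each $h\in(0,1]$ there is a random variable $\Xi\ge0$ with $\mathbb E\Xi\lesssim(1+1/(nh))^{1/2}$ such that, for all even $\nu$,*
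$$
|\langle\varepsilon,A(\Gamma\nu)\rangle_n|\le\gamma\,\Xi\,\big(\alpha(h)\|A\nu\|+\omega(h)\|\nu\|_{TV}\big).
$$
*Moreover, with such a variable $\Xi$, the quantity $\Xi\,(\alpha(h)\|F\|+\omega(h)\|\nu\|_{TV})$ bounds $|\langle\varepsilon,F\rangle_n|$ for all $F=A\nu+Lx$. The same is true of $|\langle g,F\rangle_n-\int\langle g,F\rangle\,d\pi|$, for any fixed function $g$ with $|g|\le B$.*

*Proof.* The first claim is trivial if $\gamma=0$, so let $\gamma>0$. Set $\Pi_0=V_0$, $\Pi_j=V_j-V_{j-1}$ for $j\ge1$, and $Z_j=\Pi_j(\Gamma^*Z)$. Since $\Gamma^*Z$ is Lipschitz, it is the uniform sum of the $Z_j$. Put $\nu_j=V_{j+1}\nu$ and $q=4s$, and let $q'$ be the conjugate exponent. Then
$$
|\langle\varepsilon,A(\Gamma\nu)\rangle_n|=\Big|\sum_j\int\langle Z_j,\nu_j\rangle\,d\pi\Big|\le\sum_j\|Z_j\|_{L_q}\|\nu_j\|_{L_{q'}} . \tag{24}
$$

*The measure.* Let $M=h^{-s}\|A\nu\|+\|\nu\|_{TV}$ and $t_j=2^jh$. We have $\|\nu_j\|_{L_1}\lesssim M$, and (3) gives $\|\nu_j\|\lesssim t_j^sM$. By Hölder's inequality,
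$$
\|\nu_j\|_{L_{q'}}\le\min\big\{\|\nu_j\|,\ \|\nu_j\|_{L_1}^{1-2/q}\|\nu_j\|^{2/q}\big\}\lesssim M\min\{t_j^s,t_j^{1/2}\}.
$$

*The noise.* Let $K_j(\cdot,x)$ be the image under $\Pi_j$ of the map $\theta\mapsto|\theta\cdot x|\,\Sigma^{1/2}\Gamma(\theta)$. Given the inputs, $Z_j(\theta)$ is a centered Gaussian vector with second moment $n^{-2}\sum_i|K_j(\theta,x_i)|^2$, where the norm is the Hilbert–Schmidt norm. Jackson's theorem gives $|K_j|\lesssim\gamma2^{-j}$.

Let $\phi$ be the even part of the kernel of $\Pi_j$ centered at $\theta$. Then $K_j(\theta,\cdot)=A(\phi\,\Sigma^{1/2}\Gamma)$. By (3) and (6),
$$
\|K_j(\theta,\cdot)\|^2\lesssim\gamma^2\|\phi\|_{H^{-s}}^2\lesssim\gamma^22^{j(d-2s)}=\gamma^22^{-3j}.
$$
Rosenthal's inequality bounds the $L_{q/2}$ norm of an average of $n$ i.i.d. variables, with values in $[0,a_1]$ and mean $a_0$, by $C(a_0+a_1/n)$. Together with the equivalence of Gaussian moments and Fubini's theorem, this yields
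$$
\mathbb E\|Z_j\|_{L_q}\lesssim\gamma\,n^{-1/2}\,2^{-3j/2}(1+2^j/n)^{1/2}.
$$

*Summation.* Consequently,
$$
\sum_j\mathbb E\|Z_j\|_{L_q}\min\{t_j^s,t_j^{1/2}\}\lesssim\gamma\,\omega(h)\Big(1+\frac1{nh}\Big)^{1/2}\sum_j\min\{t_j^{d/2},t_j^{-1/2}\}.
$$
The last sum is bounded by a constant. Since $\omega(h)M=\alpha(h)\|A\nu\|+\omega(h)\|\nu\|_{TV}$, the first claim follows from (24).

For the second claim, take $\Gamma=I$ and $\gamma=1$, and note that $\|A\nu\|\le\|F\|$. The linear part satisfies
$$
|\langle\varepsilon,Lx\rangle_n|\le\sqrt{d+1}\,\|F\|\,\Big|\frac1n\sum_i\varepsilon_i\otimes x_i\Big|,
$$
and the last factor has mean at most $n^{-1/2}\le\alpha(h)$.

For the third claim, replace $Z(\theta)$ by $n^{-1}\sum_ig(x_i)|\theta\cdot x_i|$ minus its mean, and treat the linear part likewise. By Gaussian symmetrization, the expected norms used above are at most a constant times those obtained with $e_ig(x_i)$ in place of $\varepsilon_i$, where the $e_i$ are independent standard normal variables. These vectors are conditionally Gaussian with second moments at most $B^2$, so the same estimates apply. $\square$
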